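# Tight Regret Bounds for Monte Carlo Information-Directed Sampling in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Directed Sampling (IDS) is usually computed from a finite number $N$ of posterior samples. For contextual causal bandits, Elahi, Kocaoglu and Ghasemi (2026) bound its Bayesian regret with an added term for Monte Carlo error. We show that their bound is infinite unless $N>(KT/4H)^2$, where $K$ is the number of interventions, $T$ the horizon and $H$ the entropy of the optimal policy. For the plug-in algorithm used in their experiments, we prove the bound
$$\sqrt{MHT/2}+\widetilde O\big(M\sqrt{DT/N}\big),\qquad M=\min\{K,N\},$$
for every prior and every $N$. Here $D$ is at most the number of free parameters of the causal model. The guarantee of exact IDS, including its leading constant, is therefore approached with a sample size polylogarithmic in $T$. Both terms are tight up to logarithmic factors, even for independent Dirichlet priors, and the worst-case regret is not monotone in $N$. Finally, for independent priors, we give a variant whose bound has no Monte Carlo term and is $\widetilde O(\sqrt{DT})$ regardless of the number of interventions.

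## 1 Introduction

A learner in a multi-armed bandit problem must weigh the reward of an action against what it reveals about later decisions. In a causal bandit, the actions are interventions on one system, so data from one action can be informative about many others (Lattimore et al., 2016). This remains true when some variables cannot be manipulated (Lee and Bareinboim, 2019). IDS (Russo and Van Roy, 2018) is designed for such coupled problems. It minimizes the ratio of squared expected regret to the information gained about the optimal action. Both quantities are posterior integrals and generally have to be estimated by sampling.

Elahi et al. (2026) study IDS and Thompson Sampling in contextual causal bandits with a known graph and unknown conditional probability tables (CPTs). They prove the bound $\sqrt{KHT/2}$ for Thompson Sampling and for exact IDS. For IDS with $N$ samples per round, their main theorem states that
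$$\mathbb E[\mathrm{Reg}_T]\le\sqrt{H\Big(\frac{TK}{2}+2\sum_{t=1}^T\mathbb E[\gamma_t\mathbf 1_{\mathcal E_t}]\Big)}+\delta'. \tag{1}$$
Here $\delta'\in(0,1)$, $\mathcal E_t$ is the event that their Monte Carlo confidence intervals are valid in round $t$, and $\gamma_t$ is the oscillation of the information ratio over those intervals. They control $\gamma_t$ when information gains are bounded away from zero. However, the expected gains sum to at most $H$, so this condition cannot persist. They also leave open the question of mechanism-dependent bounds.

Qin et al. (2022) and Janz et al. (2023) analyze ensemble approximations of Thompson Sampling, which involve no estimate of information. Russo and Van Roy (2018) propose sample-based versions of IDS, and Hao et al. (2022) show that IDS conditioned on the current context can be myopic. We know of no earlier matching bounds for IDS as a function of the number of posterior samples.

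Lu et al. (2020) obtain mechanism-dependent bounds when the law of the reward's parents is known under each intervention. Osband and Van Roy (2014) use row-by-row confidence sets for posterior sampling in factored MDPs, and Goo and Hong (2026) obtain minimax rates for tabular MDPs under arbitrary priors. Like these works, we transfer frequentist confidence sets to posterior samples, an idea due to Russo and Van Roy (2014).

Our analysis does not compare the estimated information ratio with the true one. It applies the ratio inequality to the empirical posterior and charges the estimation error only to the action that is played. That error shrinks as the mechanisms used by the action are observed. Our contributions are as follows.

- We replace (1) by a bound for plug-in IDS that is finite for every prior and every $N$ (Theorem 2). The sample size needed to recover the exact-IDS guarantee falls from quadratic to polylogarithmic in $T$.
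- We prove a lower bound matching both terms up to logarithmic factors when $\min\{K,N\}\gtrsim\log T$ (Theorem 3). It also shows that exact IDS can have nearly linear regret on a model with $O(\log T)$ parameters.
- For independent priors, we give a variant of IDS with regret $O(\min\{\sqrt{KHT},\sqrt{DT}\log(3DT)\})$ for every $N\ge1$ (Theorem 4).

## 2 Preliminaries

We use the model of Elahi et al. (2026). A known acyclic graph without latent confounders has observed variables $V_i$, one of which is the binary reward $Y$. Variable $V_i$ has $r_i\ge2$ values and $q_i$ parent configurations. Its distribution under the $j$th configuration is the *row* $\theta_{ij}$, and $\theta$ is the collection of all rows.

The context variables $\mathbf C$ are closed under ancestry and take values in a finite set $\mathcal C$. The action set $\mathcal A$ consists of $K\ge2$ interventions on manipulable variables outside $\mathbf C\cup\{Y\}$. It may be the set generated by the possibly optimal minimal intervention sets (POMISs), but our upper bounds do not require this. Given an action $a$ and a context $\mathbf c$, the remaining variables are drawn from their rows. Write $\mu_\theta(a,\mathbf c)=P_\theta(Y=1\mid do(a),\mathbf c)$ and
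$$d=\sum_{V_i\notin\mathbf C}q_i(r_i-1),\qquad D=\min\{d,\;K|\mathcal C|\}.$$

Logarithms are natural, and $\lesssim$ hides universal constants. We identify a number in $[0,1]$ with a Bernoulli law and write $\mathrm{kl}$ for the Bernoulli relative entropy. The Hellinger distance is defined by $h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. It is a metric, obeys data processing, and satisfies $h^2\le\min\{2,D_{\mathrm{KL}}\}$. For $p,q\in[l,u]\subseteq[0,1]$ we have $|p-q|\le h(p,q)\le h(l,u)$.

We also use the Hellinger chain rule (Jayram, 2009; Foster et al., 2024, Lemma D.2). If $P$ and $Q$ generate a finite sequence $(V_i)$ through kernels $P_i$ and $Q_i$, then
$$h^2(P,Q)\le7\,\mathbb E_P\sum_ih^2\big(P_i(\cdot\mid V_{<i}),Q_i(\cdot\mid V_{<i})\big). \tag{2}$$

## 3 Bayesian Formulation for Causal Bandits

The parameter $\theta$ is drawn from a known prior, which may correlate the rows. In round $t$ the learner sees $\mathbf C_t\sim P_\theta$, chooses $A_t$, and observes all variables. Let $\mathcal F_t$ be the history of the first $t-1$ rounds, let $\mathcal B_t=\sigma(\mathcal F_t,\mathbf C_t)$, and let $\nu_t$ be the posterior given $\mathcal B_t$. Under any policy, $A_t$ is independent of $\theta$ given $\mathcal B_t$.

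The optimal policy is $\Pi^\star(\mathbf c)=\arg\max_a\mu_\theta(a,\mathbf c)$, with a fixed rule for ties. We write $H$ for its entropy under the prior.

Fix a context $\mathbf c$, abbreviate $\mu(a)=\mu_\theta(a,\mathbf c)$, and let $a^\star=\Pi^\star(\mathbf c)$. Any law $\nu$ of $\theta$ determines
$$p_x=\nu(a^\star=x),\quad m(a)=\mathbb E_\nu\mu(a),\quad m_x(a)=\mathbb E_\nu[\mu(a)\mid a^\star=x],\quad v=\mathbb E_\nu\mu(a^\star).$$
The expected regret and the information gain of an action are
$$\Delta(a)=v-m(a),\qquad g(a)=I_\nu(a^\star;Y_a)=\sum_xp_x\,\mathrm{kl}\big(m_x(a),m(a)\big),$$
where $Y_a$ is the reward under $a$. A subscript $t$ refers to $\nu=\nu_t$ and $\mathbf c=\mathbf C_t$. For a distribution $\pi$ on $\mathcal A$, we write $f(\pi)=\sum_a\pi(a)f(a)$. The Bayesian regret is $\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_{t\le T}\Delta_t(A_t)$.

The first lemma is due to Russo and Van Roy (2016), and its contextual form appears in Elahi et al. (2026). All proofs are in Appendix A.

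**Lemma 1.**

1. For every law $\nu$, $\Delta(p)^2\le\frac12|\operatorname{supp}p|\;g(p)$.
2. For every policy, $\mathbb E\sum_{t\le T}g_t(A_t)\le H$.

The second lemma quantifies the sharing of mechanisms. Its intervals are used only in the analysis.

**Lemma 2 (Confidence Intervals for the Rewards).** Fix a prior, a policy and $\delta\in(0,1)$. There are $\mathcal B_t$-measurable intervals $[l_t(a),u_t(a)]\subseteq[0,1]$, for $t\le T$, such that the quantities
$$\delta_t=\mathbb P\big(\exists a:\ \mu_\theta(a,\mathbf C_t)\notin[l_t(a),u_t(a)]\ \big|\ \mathcal B_t\big),\qquad w_t(a)=h^2\big(l_t(a),u_t(a)\big)$$
satisfy
$$\mathbb E\delta_t\le\delta,\qquad \mathbb E\sum_{t\le T}w_t(A_t)\lesssim D\log^2(3DT/\delta)+\delta T.$$

## 4 Thompson Sampling for Causal Bandits

Thompson Sampling draws $A_t$ from $p_t$. Lemma 2 and the argument of Russo and Van Roy (2014) give the following benchmark.

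**Theorem 1.** For every prior, Thompson Sampling satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{DT}\log(3DT)$.

For $n$ binary variables of bounded in-degree, $D=O(n)$. By comparison, the prior-free bound $\sqrt{TK|\mathcal C|\log(K)/2}$ of Elahi et al. (2026) can be exponential in $n$.

## 5 Monte Carlo Information-Directed Sampling for Causal Bandits

For nonnegative vectors $\Delta$ and $g$, let $\mathrm{IDS}(\Delta,g)$ be any minimizer of $\Delta(\pi)^2/g(\pi)$, where $0/0=0$ and $x/0=\infty$ for $x>0$. If $g\equiv0$, let it be a point mass on a minimizer of $\Delta$.

> **Algorithm 1 (Plug-in IDS).** In each round $t$:
> 1. Observe $\mathbf C_t$ and draw $N$ independent samples from $\nu_t$.
> 2. Compute the quantities $\hat p,\hat m,\hat v,\hat\Delta,\hat g$ of Section 3 for the empirical law of the samples.
> 3. Play $A_t\sim\hat\pi_t=\mathrm{IDS}(\hat\Delta,\hat g)$ and update the posterior.

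This is Algorithm 2 of Elahi et al. (2026) with the point estimate chosen in each confidence interval, as in their experiments. For $N=1$ it is Thompson Sampling. We write $N=\infty$ for exact IDS and put $M=\min\{K,N\}$.

We first record how many samples the existing guarantee needs.

**Proposition 1.** If $T\ge4$, $H>0$ and $N\le(KT/4H)^2$, then the right side of (1) is infinite.

To do better, we need an error bound for $\hat g$ that shrinks as the posterior concentrates. It rests on two inequalities. The first is the known Hellinger bound on the contraction coefficient of a binary-input channel (see Ordentlich and Polyanskiy, 2022). The second is a triangle inequality for $\sqrt{\mathrm{kl}}$ with leading coefficient one, which preserves the constant of exact IDS.

**Lemma 3.**

1. Let $p,q\in[l,u]\subseteq[0,1]$ with $l<u$, and write $z'=(z-l)/(u-l)$. Then $\mathrm{kl}(p,q)\le h^2(l,u)\,\mathrm{kl}(p',q')$.
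2. Let $0<m<1$, $\rho\ge1$, $p\le\rho m$ and $1-p\le\rho(1-m)$. Then for every $q\in[0,1]$,
$$\sqrt{\mathrm{kl}(p,m)}\le\sqrt{\mathrm{kl}(q,m)}+\sqrt{2+\log\rho}\;h(p,q).$$

**Lemma 4 (Local Concentration of the Information Gain).** Fix an action $a$ and a law $\nu$ under which $\mu(a)\in[l,u]$ almost surely. Let $w=h^2(l,u)$, $\beta\in(0,1)$ and $\Lambda=2+\log(2N/\beta)$. With probability at least $1-4\beta$ over $N$ independent samples from $\nu$,
$$\sqrt{\hat g(a)}\le\sqrt{g(a)}+2\Lambda\sqrt{Mw/N}.$$

We can now state the main result.

**Theorem 2.** There is a universal constant $c$ such that, for every prior and all integers $N,T\ge1$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le\sqrt{\frac{MHT}{2}}+c\,L^2M\sqrt{\frac{DT}{N}},\qquad L=\log(3KDNT). \tag{3}$$
It also satisfies
$$\mathbb E[\mathrm{Reg}_T]\le c\sqrt{MDT}\,\log(3DNT). \tag{4}$$

No lower bound on the information gains is assumed, and the algorithm does not need to know $T$. Every fixed $N$ gives $\widetilde O(\sqrt T)$ regret, whereas (1) is infinite for all large $T$. Since $M\le N$, (4) also yields a bound that does not depend on the number of interventions. Comparing the two terms of (3), after bounding $M$ by $K$, gives a sufficient sample size.

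**Corollary 1 (Recovering the Oracle Bound).** If $H,\varepsilon>0$ and $N/L^4\ge2c^2KD/(\varepsilon^2H)$, then
$$\mathbb E[\mathrm{Reg}_T]\le(1+\varepsilon)\sqrt{KHT/2}.$$

## 6 A Matching Lower Bound for Information-Directed Sampling

In this section, $K$, $D$ and $H$ denote upper limits on the corresponding quantities of an instance.

**Theorem 3.** There is a universal constant $c_0$ with the following property. Let $K\ge2$, $D$ and $T$ be integers, let $N\in\mathbb N\cup\{\infty\}$, and suppose that
$$c_0\log K\le H\le D,\qquad M\ge c_0\log T,\qquad T\ge MD.$$
Then there is a causal bandit with independent Dirichlet priors on its rows, at most $K$ actions, $d\le D$ and entropy at most $H$, on which Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}_T]\gtrsim\frac1{\log T}\Big(\sqrt{MHT}+M\sqrt{DT/N}\Big).$$
For $N=\infty$ the second term is zero.

The construction adds an unknown context-dependent baseline to the reward of every action. In one version, the baseline is irrelevant to the optimal action. It still appears informative, because plug-in estimates of mutual information are biased (Paninski, 2003). All actions then look about equally informative, and IDS acts greedily. In the other version, the baseline determines an unimportant bit of the optimal action, and it distracts even exact IDS.

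In the range of Theorem 3, the worst-case regret is thus determined up to logarithmic factors:

| Sample size | Worst-case regret of Algorithm 1 |
|---|---|
| $c_0\log T\le N\le K$ | $\sqrt{NDT}$ |
| $K\le N\le KD/H$ | $K\sqrt{DT/N}$ |
| $N\ge KD/H$ | $\sqrt{KHT}$ |

Additional samples make the worst case larger until $N\approx K$. For constant $\varepsilon$, the sample size in Corollary 1 is necessary up to logarithmic factors.

Taking $H=D=\lceil c_0\log T\rceil$ and $K=\lfloor T/D\rfloor$ shows that Theorem 1 has no analogue for exact IDS.

**Corollary 2.** For every large $T$ there is an instance with $d=O(\log T)$ and independent Dirichlet priors on which exact IDS has regret $\Omega(T/\log T)$, while Thompson Sampling has regret $O(\sqrt T\log^{3/2}T)$.

## 7 Interleaved Information-Directed Sampling for Causal Bandits

Suppose now that the rows are independent under the prior, as in Elahi et al. (2026). They remain independent under $\nu_t$. Since $\mu_\theta$ is affine in each row, $m_t(a)$ is the mean reward under the posterior-mean CPTs and can be computed without sampling.

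> **Algorithm 2 (Interleaved IDS with parameter $\eta\in(0,1]$).** In each round, use Thompson Sampling with probability $\eta$. Otherwise:
> 1. Draw $N$ samples from $\nu_t$, and let $\bar a$ maximize $m_t$.
> 2. Set $\tilde\Delta(a)=\hat\Delta(\bar a)+m_t(\bar a)-m_t(a)$.
> 3. Play $A_t\sim\mathrm{IDS}(\tilde\Delta,\tilde g)$, where $\tilde g\ge0$ is any vector computed from $\mathcal B_t$ and the samples, such as $\hat g$.

**Theorem 4.** If the rows are independent under the prior, then for all $N,T\ge1$ Algorithm 2 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le\frac{2-\eta}{\sqrt\eta}\min\Big\{\sqrt{\frac{KHT}2},\ c\sqrt{DT}\log(3DT)\Big\},$$
where $c$ is a universal constant.

The exploration behind this guarantee comes from the Thompson rounds. The theorem shows that the IDS rounds cost only a constant factor in the bound, however poor the information estimates are.

## 8 Conclusion

We determined, up to logarithmic factors, how the worst-case regret of plug-in IDS depends on the number of posterior samples. About $KD/H$ samples per round are necessary and sufficient to recover the guarantee of exact IDS. Exact IDS admits no $\widetilde O(\sqrt{DT})$ bound, but interleaving it with Thompson Sampling restores one.

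Our lower bound requires $\min\{K,N\}\gtrsim\log T$, and its Dirichlet hyperparameters are extreme and depend on $N$ and $T$. The exact logarithmic factors and the behavior under uniform priors remain open.

## A Supplementary Material

### A.1 Proof of Lemma 1

We have $\Delta(p)=\sum_xp_x(m_x(x)-m(x))$. The Cauchy–Schwarz and Pinsker inequalities give
$$\Delta(p)^2\le\tfrac12|\operatorname{supp}p|\sum_xp_x^2\,\mathrm{kl}(m_x(x),m(x))\le\tfrac12|\operatorname{supp}p|\;g(p).$$
For the second claim, let $Y_t$ be the observed reward. Conditional independence of $A_t$ and $\theta$, data processing and the chain rule give
$$\mathbb Eg_t(A_t)=I(\Pi^\star(\mathbf C_t);Y_t\mid\mathcal B_t,A_t)\le H(\Pi^\star\mid\mathcal F_t)-H(\Pi^\star\mid\mathcal F_{t+1}).$$
The sum over $t$ telescopes. ∎

### A.2 Proof of Lemma 2

Put $\lambda=\log(3DT^2/\delta)\ge1$, and suppose first that $D=d$. A non-context row $(i,j)$ is *used* in a round if $V_i$ is not intervened on and its parents take their $j$th configuration. Given $\theta$, the values of $V_i$ at successive uses can be read from an i.i.d. sequence with law $\theta_{ij}$.

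Let $n_{ij,t}$ be the number of uses before round $t$, and let $\hat\theta_{ij,t}$ be the empirical law of those values. Define the nonempty compact set
$$\Theta_t=\big\{\theta':\ n_{ij,t}\,h^2(\hat\theta_{ij,t},\theta'_{ij})\le(r_i-1)\lambda\ \text{ whenever } n_{ij,t}\ge1\big\}.$$
Let $l_t(a)$ and $u_t(a)$ be the minimum and maximum of $\mu_{\theta'}(a,\mathbf C_t)$ over $\Theta_t$.

By the method of types, the empirical law $\hat\theta$ of $n<T$ draws from $\theta_{ij}$ satisfies
$$\mathbb P\big(nD_{\mathrm{KL}}(\hat\theta\,\|\,\theta_{ij})>(r_i-1)\lambda\big)\le\big((n+1)e^{-\lambda}\big)^{r_i-1}\le\frac{\delta}{DT}.$$
There are at most $d$ non-context rows. A union bound over these rows and over $n$ gives $\mathbb E\delta_t\le\mathbb P(\theta\notin\Theta_t)\le\delta$.

Two members of $\Theta_t$ differ in row $(i,j)$ by at most $4(r_i-1)\lambda/(n_{ij,t}\vee1)$ in squared Hellinger distance. Suppose $\theta\in\Theta_t$. Apply (2) to $P=P_\theta(\cdot\mid do(a),\mathbf C_t)$ and to the corresponding law under each parameter that attains an endpoint. Data processing and the triangle inequality yield
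$$w_t(a)\le112\lambda\sum_{i,j}P_\theta\big((i,j)\text{ is used}\mid do(a),\mathbf C_t\big)\frac{r_i-1}{n_{ij,t}\vee1}.$$
Take $a=A_t$. In expectation, each probability may be replaced by the indicator that the row is used in round $t$. For each row, the sum of $1/(n_{ij,t}\vee1)$ over its uses is at most $2+\log T$. Since $w_t\le2$ always,
$$\mathbb E\sum_tw_t(A_t)\le112\lambda d(2+\log T)+2\delta T.$$

If $D=K|\mathcal C|$, treat the rewards of each pair $(a,\mathbf c)$ as one binary row. After $n$ plays with empirical mean $\bar y$, use the interval $\{z:nh^2(\bar y,z)\le\lambda\}$, or $[0,1]$ if $n=0$. Its squared Hellinger diameter is at most $4\lambda/(n\vee1)$. The same union bound and summation apply. ∎

### A.3 Proof of Theorem 1

Use Lemma 2 with $\delta=1/(2T)$. Mean rewards lie in $[0,1]$, so $v_t\le u_t(p_t)+\delta_t$ and $m_t(a)\ge l_t(a)-\delta_t$. Since $u_t-l_t\le\sqrt{w_t}$, Jensen's inequality gives, under any policy,
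$$\Delta_t(p_t)\le\sqrt{w_t(p_t)}+2\delta_t. \tag{5}$$
For Thompson Sampling, $\mathbb Ew_t(p_t)=\mathbb Ew_t(A_t)$. By Cauchy–Schwarz, the regret is at most $\big(T\,\mathbb E\sum_tw_t(A_t)\big)^{1/2}+1$, and Lemma 2 finishes the proof. ∎

### A.4 Proof of Proposition 1

In Elahi et al. (2026), $\mathbb P(\mathcal E_t^c)\le\delta'/T<1/4$. Their regret intervals always contain positive values. Hence $\gamma_t=\infty$ whenever $\min_a\hat g_t(a)\le r$, where $r$ is the radius of their information intervals.

That radius is at least $f(\min\{K\beta_N,1-\frac1{2K}\})$, where $\beta_N\ge N^{-1/2}$ and $f(z)$ is the binary entropy of $z$ plus $z\log(2K-1)$. Since $f(z)\ge z$ and $f(1-\frac1{2K})=\log2K>1$, we have $r\ge\min\{1,K/\sqrt N\}$. If $N\le K^2$, then $\hat g_t\le\log2<r$ and the claim follows.

Assume $N>K^2\ge4$. Fix an action and suppress it from the notation. The two sides of
$$\hat g\le\sum_x\hat p_x\,\mathrm{kl}(\hat m_x,m) \tag{6}$$
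differ by $\mathrm{kl}(\hat m,m)\ge0$. Condition on the sampled optimal actions, and let $N_x=N\hat p_x>0$. Bounding relative entropy by $\chi^2$ divergence gives
$$\mathbb E\,\mathrm{kl}(\hat m_x,m)=\mathrm{kl}(m_x,m)+\mathbb E\,\mathrm{kl}(\hat m_x,m_x)\le\mathrm{kl}(m_x,m)+1/N_x.$$
Thus $\mathbb E[\hat g_t(a)\mid\mathcal B_t]\le g_t(a)+K/N$. By Lemma 1(2), some round has $\mathbb E\min_a\hat g_t(a)\le H/T+K/N$. In that round, Markov's inequality gives
$$\mathbb P\big(\min_a\hat g_t(a)>r\big)\le\frac{H\sqrt N}{KT}+\frac1{\sqrt N}\le\frac34.$$
So $\gamma_t\mathbf 1_{\mathcal E_t}=\infty$ with positive probability. ∎

### A.5 Proof of Lemma 3

**Part 1.** The functions $\mathrm{kl}(p,q)$ and $\mathrm{kl}(p',q')$ are Bregman divergences on $[l,u]$. Their generators have second derivatives $1/(z(1-z))$ and $1/((z-l)(u-z))$, so it suffices to compare these.

For $z=(1-s)l+su$ with $0<s<1$, Cauchy–Schwarz gives
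$$z(1-z)\ge s(1-s)\big(\sqrt{u(1-l)}+\sqrt{l(1-u)}\big)^2.$$
Also $(z-l)(u-z)=s(1-s)(u-l)^2$. Therefore
$$\frac{(z-l)(u-z)}{z(1-z)}\le\big(\sqrt{u(1-l)}-\sqrt{l(1-u)}\big)^2=\sin^2\phi\le2-2\cos\phi=h^2(l,u),$$
where $\phi$ is the angle between $(\sqrt l,\sqrt{1-l})$ and $(\sqrt u,\sqrt{1-u})$.

**Part 2.** Let $F(x)=x\log x-x+1$ and $\psi(z)=\sqrt{F(z^2)}$. For $x=z^2\notin\{0,1\}$ we claim that
$$\psi'(z)^2=\frac{x\log^2x}{F(x)}\le2+\max\{0,\log x\}.$$
For $x>1$, this is equivalent to the standard inequality $(x+1)\log x\ge2(x-1)$. For $x<1$, note that $2F(x)-x\log^2x$ vanishes at $1$ and has derivative $-\log^2x\le0$.

Hence $\psi$ is $\sqrt{2+\log\rho}$-Lipschitz on $[0,\sqrt\rho]$. It is also increasing on $[1,\infty)$, so
$$\psi(z_1)\le\psi(z_2)+\sqrt{2+\log\rho}\,|z_1-z_2|\qquad(0\le z_1\le\sqrt\rho,\ z_2\ge0).$$
Let $P,Q,R$ be the Bernoulli laws with means $p,q,m$. Substitute $z_1=\sqrt{P/R}$ and $z_2=\sqrt{Q/R}$, and take norms in $L^2(R)$. The norms of $\psi(z_1)$, $\psi(z_2)$ and $z_1-z_2$ are $\sqrt{\mathrm{kl}(p,m)}$, $\sqrt{\mathrm{kl}(q,m)}$ and $h(p,q)$. Minkowski's inequality gives the claim. ∎

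### A.6 Proof of Lemma 4

Suppress $a$. If $l=u$ or $m\in\{0,1\}$, then $\hat g=0$, so assume otherwise. Let $x_s$ and $\mu_s$ be the optimal action and the mean reward of $a$ in sample $s$.

Put $\rho=2N/\beta$, so that $\Lambda=2+\log\rho$, and define the interval
$$J=\{z\in[0,1]:z\le\rho m,\ 1-z\le\rho(1-m)\}.$$
Both $\mu_s$ and $m_{x_s}$ have mean $m$. By Markov's inequality, each falls outside $J$ with probability at most $2/\rho$. With probability at least $1-2\beta$, all of them lie in $J$, and then so does every $\hat m_x$. On this event, (6), Lemma 3(2) and Minkowski's inequality give
$$\sqrt{\hat g}\le\sqrt{\Sigma_1}+\sqrt{\Lambda\Sigma_2},$$
where
$$\Sigma_1=\frac1N\sum_s\mathrm{kl}(m_{x_s},m)\mathbf 1\{m_{x_s}\in J\},\qquad\Sigma_2=\sum_x\hat p_x\,h^2(\hat m_x,m_x).$$

The summands of $\Sigma_1$ are i.i.d. with mean at most $g$. By Lemma 3(2) with $q=m$, they lie in $[0,\Lambda w]$, so their variance is at most $\Lambda wg$. Since $\log(1/\beta)\le\Lambda$, Bernstein's inequality gives, with probability at least $1-\beta$,
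$$\Sigma_1\le g+\Lambda\sqrt{2wg/N}+\Lambda^2w/N\le\big(\sqrt g+\Lambda\sqrt{w/N}\big)^2.$$

For $\Sigma_2$, condition on $x_1,\dots,x_N$ and rescale $[l,u]$ to $[0,1]$ as in Lemma 3(1). For each of the at most $M$ observed values $x$, the rescaled mean $\hat m_x'$ is an average of $N_x=N\hat p_x$ i.i.d. variables in $[0,1]$ with mean $m_x'$. The Chernoff–Hoeffding bound gives
$$\mathbb P\big(N_x\,\mathrm{kl}(\hat m_x',m_x')>\Lambda\big)\le2e^{-\Lambda}\le\beta/N.$$
By $h^2\le\mathrm{kl}$ and Lemma 3(1), with probability at least $1-\beta$,
$$\Sigma_2\le\sum_{x:N_x>0}\hat p_x\frac{w\Lambda}{N_x}\le\frac{Mw\Lambda}N.$$
A union bound over the three events proves the lemma. ∎

### A.7 Proof of Theorem 2

Set $\tau=(2NT^2)^{-2}$, $\delta=\tau/(NT)$ and $\beta=1/(KNT)$. Then $\Lambda\lesssim L$, and Lemma 2 gives
$$W:=\mathbb E\sum_tw_t(A_t)\lesssim D\log^2(3DNT).$$

**Step 1: Regret decomposition.** The estimate $\hat v$ is conditionally unbiased for $v_t$ and is common to all actions. Hence
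$$\mathbb E\Delta_t(A_t)=\mathbb ER_t,\qquad R_t:=\hat v-m_t(\hat\pi_t)=\hat\Delta(\hat\pi_t)+(\hat m-m_t)(\hat\pi_t)\le1.$$
The vector $\hat p$ has at most $M$ nonzero entries. By Lemma 1(1) for the empirical law, its empirical information ratio is at most $M/2$. By minimality,
$$\hat\Delta(\hat\pi_t)\le\sqrt{M\hat g(\hat\pi_t)/2}. \tag{7}$$
This also holds when $\hat g\equiv0$, because then $\hat\Delta(\hat p)=0$ and $\hat\pi_t$ minimizes $\hat\Delta$.

**Step 2: Localizing the posterior.** Markov's inequality gives $\mathbb P(\delta_t>\tau)\le1/(NT)$. Condition on $\mathcal B_t$ with $\delta_t\le\tau$. Let $\Omega$ be the set of parameters whose mean rewards at $\mathbf C_t$ all lie in the intervals of Lemma 2. Let $m^\circ$ and $g^\circ$ refer to the law $\nu^\circ=\nu_t(\cdot\mid\Omega)$.

Clearly $|m^\circ(a)-m_t(a)|\le\tau$. The indicator of $\Omega$ has entropy at most $2\sqrt\tau$, so
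$$(1-\delta_t)g^\circ(a)\le I_{\nu_t}(a^\star;Y_a\mid\mathbf 1_\Omega)\le g_t(a)+2\sqrt\tau.$$
Since $g^\circ\le\log2$, it follows that $g^\circ(a)\le g_t(a)+3\sqrt\tau$.

**Step 3: Monte Carlo error.** With probability at least $1-N\tau$, all samples lie in $\Omega$. Given this, they are i.i.d. from $\nu^\circ$. Lemma 4 and Hoeffding's inequality then show that, except with probability $5K\beta$, every action satisfies
$$\sqrt{\hat g(a)}\le\sqrt{g_t(a)+3\sqrt\tau}+2\Lambda\sqrt{\frac{Mw_t(a)}N},\qquad\hat m(a)-m_t(a)\le\sqrt{\frac{\Lambda w_t(a)}N}+\tau.$$
Let $\mathcal G_t$ be the event that $\delta_t\le\tau$, all samples lie in $\Omega$, and these bounds hold. Then $\mathbb P(\mathcal G_t^c)\le7/(NT)$.

The bounds hold for all actions simultaneously, so they can be averaged with the sample-dependent weights $\hat\pi_t$. On $\mathcal G_t$, (7) and Minkowski's inequality in $L^2(\hat\pi_t)$ give
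$$R_t\le\sqrt{\frac{Mg_t(\hat\pi_t)}2}+3\Lambda M\sqrt{\frac{w_t(\hat\pi_t)}N}+\frac2T\sqrt{\frac MN}.$$

**Step 4: Final bound.** We have $\mathbb Eg_t(\hat\pi_t)=\mathbb Eg_t(A_t)$ and $\mathbb Ew_t(\hat\pi_t)=\mathbb Ew_t(A_t)$. Summing over $t$ and using Cauchy–Schwarz and Lemma 1(2),
$$\mathbb E[\mathrm{Reg}_T]\le\sqrt{\frac{MHT}2}+3\Lambda M\sqrt{\frac{TW}N}+2\sqrt{\frac MN}+\frac7N.$$
This proves (3).

For (4), work on $\mathcal G_t$. Lemma 3(1) bounds $\hat g(a)$ by $w_t(a)$ times the empirical information gain of the rescaled means, which is at most $\log2$. Also $\hat m(a)-m_t(a)\le\sqrt{w_t(a)}+\tau$. Therefore $R_t\le2\sqrt{Mw_t(\hat\pi_t)}+\tau$, and the regret is at most $2\sqrt{MTW}+8$. ∎

### A.8 Proof of Theorem 3

We construct one instance for each term. The constant $c_1$ below is chosen large, $c_2$ small, and finally $c_0$ large. The hypotheses then imply $\log T\ge1$. We first work with an idealized prior $\nu$ and pass to Dirichlet priors in Step 5.

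**Step 1: The instances.** Let $n=\lfloor\log_2K\rfloor-2$ and $k=2^n$, so that $K/8<k\le K/4$. The manipulable variables are binary roots $G,X_0,X_1,\dots,X_n$. Together they form the only POMIS, and the actions are their $4k$ joint assignments. Call an action *safe* if it sets $G=0$ and *risky* otherwise.

The context is uniform on $S$ values. The remaining variables are binary and non-manipulable.

- $Z$ has parent $\mathbf C$, with $P(Z=1\mid\mathbf c)=\zeta_{\mathbf c}$. The $\zeta_{\mathbf c}$ are independent $\mathrm{Beta}(\alpha,\alpha)$ variables.
- $B_i$ has parent $G$ and equals $Gb_i$, for $1\le i\le n$. The *key* $b$ is uniform on $\{0,1\}^n$ and independent of the $\zeta_{\mathbf c}$.
- $W_i=W_{i-1}\mathbf 1\{X_i=B_i\}$ for $1\le i\le n$, where $W_0=G$.
- $Y$ has parents $Z,G,W_n,X_0$ and success probability
$$\frac14+\frac Z4+\epsilon\Big(GW_n+\frac{1-G}2\Big)+\frac\epsilon{16}U.$$

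The rows of the manipulable roots are fixed at $1/2$. The two instances differ as follows.

| | $U$ | $S$ | $\kappa$ |
|---|---|---|---|
| Instance I (for $N<\infty$) | $X_0$ | $\lfloor D/2\rfloor$ | $M/N$ |
| Instance II | $\mathbf 1\{X_0=Z\}$ | $\lfloor H/2\rfloor$ | $1$ |

In both instances, set
$$\alpha=c_1\frac TS\log T,\qquad\epsilon=c_2\sqrt{\frac{\kappa M}{\alpha\log T}}.$$
Since $\alpha\ge T/S\ge M$, taking $c_2\le1/8$ ensures $\epsilon\le1/8$. The mean rewards are
$$\mu(a,\mathbf c)=\frac14+\frac{\zeta_{\mathbf c}}4+\epsilon\,\ell_b(a)+\frac\epsilon{16}\mathbb E_\theta[U\mid do(a),\mathbf c]\in\Big[\frac14,\frac34\Big]. \tag{8}$$
Here $\ell_b(a)=1/2$ for safe actions and $\ell_b(a)=\mathbf 1\{(x_1,\dots,x_n)=b\}$ for risky ones. The last expectation is affine in $\zeta_{\mathbf c}$, with slope in $\{-1,0,1\}$.

The optimal action is almost surely unique. It sets $G=1$ and $(X_1,\dots,X_n)=b$. It sets $X_0=1$ in Instance I and $X_0=\mathbf 1\{\zeta_{\mathbf c}>1/2\}$ in Instance II. The entropy is therefore $\log k$ or $\log k+S\log2$, respectively, and is strictly below $H$. Counting rows gives $d=11n+18+S\le D$. Every safe action has gap between $\epsilon/2$ and $9\epsilon/16$.

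**Step 2: Regular histories.** Put $\sigma_0=1/(5\sqrt\alpha)$. Call a history *balanced* if each context has occurred at most $2T/S$ times and each $\zeta_{\mathbf c}$ has posterior mean within $\sigma_0/14$ of $1/2$. This depends only on the sequence $(\mathbf C_t,Z_t)$, whose law does not depend on the policy.

The posterior mean of $\zeta_{\mathbf c}$ is a martingale in the number of visits to $\mathbf c$, with increments at most $1/(2\alpha)$. By the Chernoff bound and the maximal Azuma inequality, balance fails at some time up to $T$ with probability at most
$$Se^{-T/(3S)}+2Se^{-\alpha S/(4900T)}\le1/8.$$

Call a history $(\mathcal F_t,\mathbf C_t)$ *regular* if it is balanced, contains only safe actions, and has positive likelihood under $\nu$. Safe actions reveal nothing about $b$. At a regular history, $b$ is therefore uniform and independent of $\zeta=\zeta_{\mathbf C_t}$, which is $\mathrm{Beta}(\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\in[\alpha,2\alpha]$.

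This Beta law has variance $\sigma^2\ge2/(45\alpha)\ge\sigma_0^2$. Its excess kurtosis has the sign of
$$(\alpha_1-\alpha_2)^2(\alpha_1+\alpha_2+1)-\alpha_1\alpha_2(\alpha_1+\alpha_2+2),$$
which is negative. Thus $\xi=\zeta-\mathbb E\zeta$ satisfies $\mathbb E\xi^4\le3\sigma^4$.

**Step 3: The samples at a regular history.** Group the samples into classes according to their optimal action. For a function $f$ of the parameter, let $\hat f_x$ be its average in class $x$ and $\hat f$ its overall average. Define a seminorm by
$$\|f\|^2=\sum_x\hat p_x(\hat f_x-\hat f)^2.$$
This quantity is at most the empirical variance of $f$. Let $p_{\max}$ be the largest empirical frequency of a key. We claim that, with probability at least $1-1/(8T)$,
$$p_{\max}\le\frac{60\log T}M\le\frac18\qquad\text{and}\qquad\|\zeta\|^2\gtrsim\frac\kappa\alpha, \tag{9}$$
where the implied constant does not depend on $c_2$.

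For the first bound, let $j=\lceil60(N/M)\log T\rceil$. Some key appears at least $j$ times with probability at most
$$k\Big(\frac{eN}{kj}\Big)^j\le\min\{k,N\}\,e^{-j}\le T^{-59}.$$
Here we used $j\ge e^2\max\{1,N/k\}$ and $\min\{k,N\}\le M\le T$.

*Second bound, Instance I.* The classes are the keys, which are independent of the sampled values of $\zeta$. Each of the first $\lfloor M/16\rfloor$ samples shows a new key with conditional probability at least $1/2$. So there are $\Omega(M)$ classes, except with probability $e^{-\Omega(M)}$.

Condition on the keys and form disjoint pairs of classes. For a pair $(x,y)$ of sizes $N_x,N_y$, put
$$R=\frac{\hat\zeta_x-\hat\zeta_y}{\sqrt{1/N_x+1/N_y}}.$$
Cauchy–Schwarz gives $R^2\le N_x(\hat\zeta_x-\hat\zeta)^2+N_y(\hat\zeta_y-\hat\zeta)^2$. Hence $N\|\zeta\|^2\ge\sum_{\text{pairs}}R^2$.

Each $R$ is a linear combination of independent copies of $\xi$ whose squared coefficients sum to one. So $\mathbb ER^2=\sigma^2$ and $\mathbb ER^4\le3\sigma^4$, and the Paley–Zygmund inequality gives $\mathbb P(R^2\ge\sigma^2/2)\ge1/12$. Different pairs are independent. A Chernoff bound gives $N\|\zeta\|^2\gtrsim M\sigma^2$, except with probability $e^{-\Omega(M)}$.

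*Second bound, Instance II.* Hölder's inequality gives $\mathbb E|\xi|\ge\sigma/\sqrt3$. So the positive and negative parts of $\xi$ each have mean at least $\sigma/(2\sqrt3)$. By Paley–Zygmund, each exceeds $\sigma/7$ with probability at least $1/48$. By balance, each of the events $\zeta\ge\frac12+\frac{\sigma_0}{14}$ and $\zeta\le\frac12-\frac{\sigma_0}{14}$ then has probability at least $1/48$. Both have empirical frequency at least $1/96$, except with probability $2e^{-\Omega(N)}$.

In that case, the groups $\{\zeta>1/2\}$ and $\{\zeta<1/2\}$ each have frequency at least $1/96$, and their means differ by at least $\sigma_0/(14\cdot96)$. The classes refine these groups, and refinement cannot decrease the between-class variance. Thus $\|\zeta\|^2\gtrsim\sigma_0^2$.

Since $M\ge c_0\log T$, the claim follows. For $N=\infty$, replace the empirical law by the posterior. Then $p_{\max}=1/k$, and the argument for Instance II gives (9) with certainty.

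**Step 4: IDS chooses a safe action.** Assume (9), and take $c_2$ small enough that $\epsilon\sqrt{p_{\max}}\le\|\zeta\|/128$. Since $\|\ell_b(a)\|^2\le p_{\max}$, (8) shows that every action satisfies
$$\Big|\,\|\mu(a)\|-\tfrac14\|\zeta\|\,\Big|\le\epsilon\sqrt{p_{\max}}+\tfrac\epsilon{16}\|\zeta\|\le\tfrac1{64}\|\zeta\|.$$
For $p,q\in[1/4,3/4]$ we have $2(p-q)^2\le\mathrm{kl}(p,q)\le\frac83(p-q)^2$. Hence all the $\hat g(a)$ are positive, and any two have ratio at most $\frac43(\frac{17}{15})^2<2$.

Safe actions have $\hat\Delta\in[\epsilon/2,9\epsilon/16]$, while risky actions have $\hat\Delta\ge\epsilon(1-p_{\max})\ge7\epsilon/8$. So for every safe $a$ and risky $a'$,
$$0<\tfrac32\hat\Delta(a)<\hat\Delta(a')\qquad\text{and}\qquad\hat g(a')<2\hat g(a). \tag{10}$$
Write any distribution as $(1-z)\pi_{\mathrm{safe}}+z\pi_{\mathrm{risky}}$. By (10), its information ratio is at least $(1+z/2)^2/(1+z)$ times that of $\pi_{\mathrm{safe}}$. This factor exceeds one when $z>0$. Therefore (10) forces every minimizer to be supported on safe actions.

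**Step 5: Dirichlet priors and the final bound.** Define priors $\nu^{(j)}$ with independent rows as follows. Keep the Beta laws of the $\zeta_{\mathbf c}$. Replace the law of each $b_i=P(B_i=1\mid G=1)$ by $\mathrm{Beta}(1/j,1/j)$. Replace each fixed row $z$ by a $\mathrm{Dir}(jz+\mathbf 1)$ row.

Then $\nu^{(j)}$ converges weakly to $\nu$ as $j\to\infty$. Optimal actions are $\nu$-almost surely unique, so the law of $\Pi^\star$ converges, and its entropy is below $H$ for large $j$.

There are finitely many histories of length at most $T$, and their likelihoods are polynomials in $\theta$. At every regular history, the posteriors therefore converge weakly and the predictive probabilities converge. The inequalities (10) are strict, and their terms are continuous at any tuple of samples with unique optimal actions. By the portmanteau theorem, for large $j$, (10) holds with probability at least $1-1/(4T)$ at every regular history. For $N=\infty$, the exact vectors $\Delta_t$ and $g_t$ converge, so (10) holds with certainty for large $j$.

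Under $\nu^{(j)}$, a risky action can be played only if one of three events occurs.

1. Inequalities (10) fail at a regular history. This has probability at most $1/4$.
2. Balance fails. This has probability at most $1/8+o(1)$.
3. A safe action at a regular history leads to a history of zero likelihood under $\nu$. This has probability $o(1)$.

Moreover, with probability $1-o(1)$, every safe action has gap at least $\epsilon/4$ in every context. Gaps are nonnegative, so for large $j$,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{T\epsilon}8\gtrsim\frac{\sqrt{\kappa MST}}{\log T}.$$
The numerator is of order $M\sqrt{DT/N}$ in Instance I and $\sqrt{MHT}$ in Instance II. Choosing the instance with the larger value proves the theorem. ∎

### A.9 Proof of Theorem 4

We use the fact that IDS is almost greedy (Kirschner et al., 2021). For any nonnegative vectors $\Delta$ and $g$, the distribution $\pi=\mathrm{IDS}(\Delta,g)$ satisfies
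$$\Delta(\pi)\le2\Delta_0,\qquad\Delta_0=\min_a\Delta(a). \tag{11}$$
This is immediate if $g\equiv0$ or $\Delta_0=0$. Otherwise $g(\pi)>0$, and mixing $\pi$ with a minimizer of $\Delta$ at weight $z<1$ gives a ratio of at most
$$\frac{\big((1-z)\Delta(\pi)+z\Delta_0\big)^2}{(1-z)g(\pi)}.$$
At $z=0$ this equals the minimal ratio. Its logarithmic derivative there, $2\Delta_0/\Delta(\pi)-1$, must therefore be nonnegative, which proves (11).

Let $\tilde\pi=\mathrm{IDS}(\tilde\Delta,\tilde g)$. The vector $\tilde\Delta$ is nonnegative, with minimum $\hat\Delta(\bar a)$. The error $\tilde\Delta(a)-\Delta_t(a)=\hat\Delta(\bar a)-\Delta_t(\bar a)$ is the same for all $a$ and has conditional mean zero. By (11),
$$\mathbb E[\Delta_t(\tilde\pi)\mid\mathcal B_t]=\mathbb E[\tilde\Delta(\tilde\pi)\mid\mathcal B_t]\le2\Delta_t(\bar a)\le2\Delta_t(p_t).$$
Hence $\mathbb E[\mathrm{Reg}_T]\le(2-\eta)\,\mathbb E\sum_t\Delta_t(p_t)$.

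The conditional law of $A_t$ is at least $\eta p_t$ in every coordinate. So $\mathbb Eg_t(p_t)\le\mathbb Eg_t(A_t)/\eta$ and $\mathbb Ew_t(p_t)\le\mathbb Ew_t(A_t)/\eta$. Lemma 1 and Cauchy–Schwarz now give
$$\mathbb E\sum_t\Delta_t(p_t)\le\sqrt{\frac{KHT}{2\eta}}.$$
Likewise, (5) and Lemma 2 with $\delta=1/(2T)$ give
$$\mathbb E\sum_t\Delta_t(p_t)\lesssim\sqrt{\frac{DT}\eta}\,\log(3DT).$$
These two bounds prove the theorem. ∎
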